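\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\setlist[enumerate,1]{label=\textup{(\roman*)},itemsep=3pt}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{notation}{Notation}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathscr P}
\newcommand{\MM}{\mathcal M^{+}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[An F. and M. Riesz theorem in several variables]
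{An F. and M. Riesz theorem in several variables, infinite products,
and applications to totality in IFS $L^2$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the circle, singular measures are characterized by bounded almost
everywhere approximation with analytic polynomials. We extend this
theorem to the torus $\T^d$. There are $d$ fixed bases of $\Z^d$ such
that every Lebesgue null Borel set splits into $d$ pieces, and every
measure on the $j$th piece has the approximation property for the
frequencies that are nonnegative in the $j$th basis. Fewer than $d$
bases never suffice. The proof uses infinite products driven by a
directional square function. For a single basis it gives a pointwise
sufficient condition, which we complement with a weaker necessary
condition. As an application, the positive frequencies are total for
every singular self-similar measure on $[0,1)^d$, with arbitrary overlaps,
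whose rotation group can move each line through the origin so that it
meets the open positive orthant.
\end{abstract}

\subjclass[2020]{Primary 42B05, 42B25, 32A40; Secondary 42A55, 28A80, 46J15.}
\keywords{F. and M. Riesz theorem, singular measure, totality, polydisc
algebra, infinite products, square function, entropy, iterated function
system.}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns exponentials with positive frequencies in
$L^2(\mu)$, for $\mu$ a singular measure on the torus $\T^d$. When $d=1$
they are total, by the F. and M. Riesz theorem, and this is the starting
point for the Fourier expansions that come from the Kaczmarz algorithm
\cite{HW}. When $d>1$ they need not be total. Jorgensen, Song and Tian
\cite{JST} asked what the Riesz theorem should then say. They proved
totality for \emph{slice singular} measures, whose marginal and
conditional measures are singular, and the later expansions in
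\cite{HJW,BHJW} rest on the same hypothesis. We give an answer that
applies to all singular measures, and characterizes them. The tool is a
family of infinite products built from the measure itself.

\medskip
\noindent\textbf{\emph{Organization and main results.}}
\smallskip

In Section \ref{sec:cone} we define \emph{bounded totality}, meaning
approximation by polynomials that stay bounded on the whole torus, and we
state the main result, Theorem \ref{thm:main}. It provides $d$ bases of
$\Z^d$, fixed once and for all, with the following property. Every
Lebesgue null Borel set splits into $d$ pieces, and every measure on the
$j$th piece is boundedly total for the frequencies that are nonnegative
in the $j$th basis. Thus a measure is singular precisely when it is a sum
of $d$ such measures. The theorem identifies all systems of bases that
work, and shows that $d-1$ bases never do. It is proved in Section
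\ref{sec:split}, together with a power bound for sets of small measure
(Theorem \ref{thm:power}).

Section \ref{sec:sq} treats a single basis. We introduce a number
$\theta_t(x)$, the relative size of the oscillation of $\mu$ near $x$, at
scale $t$, in a chosen set of directions. By Theorem \ref{thm:test},
$\mu$ is boundedly total if $\int_0^1\theta_t^2\,dt/t=\infty$
$\mu$-a.e., for directions strictly inside the orthant. Conversely,
bounded totality forces $\int_0^1\theta_t\,dt/t=\infty$ $\mu$-a.e., for a
slightly wider set of directions. We do not obtain a pointwise condition
that is both necessary and sufficient. Section \ref{sec:curves} shows
that, already for $d=2$, neither exponent can be moved toward the other.

Section \ref{sec:ifs} contains the application to iterated function
systems (IFS). For a self-similar measure whose rotation group can move
each line through the origin so that it meets the open positive orthant,
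no splitting is needed: the measure is either absolutely continuous or
boundedly total (Theorem \ref{thm:ifs}). No separation condition is
imposed. In the plane it is enough that one of the maps rotates by an
angle outside $\frac\pi2\Z$.

\section{Cone-singular measures}\label{sec:cone}

Let $\T^d=\R^d/\Z^d$ and $e_n(x)=e^{2\pi i n\cdot x}$. Put
$\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The one-variable theorem may
be stated as follows.

\begin{thm}[F. and M. Riesz]\label{thm:FM}
A finite positive measure $\mu$ on $\T$ is singular if and only if every
Borel function $f$ with $|f|\le1$ is the $\mu$-a.e.\ limit of polynomials
$p_k\in\operatorname{span}\{e_n\}_{n\in\N_0}$ with $\sup_\T|p_k|\le1$.
\end{thm}

The bound on $p_k$ matters. Totality alone, as in
\cite[Theorem 2.1]{JST}, does not imply singularity, since
$\{e_n\}_{n\in\N_0}$ is total in $L^2$ of a half circle. Theorem
\ref{thm:FM} is the case $d=1$ of Theorem \ref{thm:main}, and is not used
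in its proof.

\begin{notation}
Lebesgue measure is $\lambda$, and $\MM(\T^d)$ is the set of finite
positive Borel measures. We write $\widehat\mu(n)=\int\overline{e_n}\,d\mu$.
A \emph{cone} is an open subset of $\R^d\setminus\{0\}$ invariant under
multiplication by nonzero reals. A basis of $\Z^d$ is given by the
columns of a matrix $A\in GL_d(\Z)$, and its cone is
\[
\Gamma_A=A(0,\infty)^d\ \cup\ -A(0,\infty)^d .
\]
Positive constants $c,C$ may change from line to line.
\end{notation}

\begin{defn}
A measure $\mu\in\MM(\T^d)$ is \emph{boundedly $A$-total} if every Borel
function $f$ with $|f|\le1$ is the $\mu$-a.e.\ limit of polynomials
$p_k\in\operatorname{span}\{e_n: n\in A\N_0^d\}$ with
$\sup_{\T^d}|p_k|\le1$. When $A=I$ we say \emph{boundedly total}.
\end{defn}

By dominated convergence, $\{e_n:n\in A\N_0^d\}$ is then total in
$L^p(\mu)$ for all $1\le p<\infty$.

\begin{thm}\label{thm:main}
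For $A_1,\dots,A_m\in GL_d(\Z)$, the following are equivalent:
\begin{enumerate}
\item The cones $\Gamma_{A_1},\dots,\Gamma_{A_m}$ cover $\R^d\setminus\{0\}$.
\item Every Borel set $E\subset\T^d$ with $\lambda(E)=0$ has a Borel
partition $E_1,\dots,E_m$ such that every $\mu\in\MM(\T^d)$ carried by
$E_j$ is boundedly $A_j$-total.
\item A measure $\mu\in\MM(\T^d)$ is singular if and only if
$\mu=\mu_1+\dots+\mu_m$, with $\mu_j\in\MM(\T^d)$ boundedly $A_j$-total.
\end{enumerate}
The least $m$ for which such matrices exist is $m=d$.
\end{thm}

\begin{example}\label{ex:bases}
Let $d\ge2$, and read indices modulo $d$. Let $A_j^{-1}$ be the matrix
whose rows are the linear forms
\[
3\xi_j+\xi_{j+1},\qquad 2\xi_j+\xi_i\quad(i\ne j).
\]
Their integer combinations include $\xi_j$, hence every $\xi_i$, so
$A_j\in GL_d(\Z)$. If $|\xi_j|=\max_i|\xi_i|>0$, all these forms have the
sign of $\xi_j$. Thus $A_1,\dots,A_d$ satisfy (i). For $d=1$, take $A_1=1$.
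\end{example}

We first translate bounded totality into a statement about positive
polynomials. This is the usual peak function argument; compare
\cite[Chapter 6]{Ru}.

\begin{defn}
For a cone $\Gamma$, let $\PP(\Gamma)$ be the convex set of trigonometric
polynomials $u\ge0$ with $\widehat u(0)=1$ and with frequencies in
$\Gamma\cup\{0\}$. A \emph{$\Gamma$-potential} is a pointwise sum
$U=\sum_kc_ku_k$, where $u_k\in\PP(\Gamma)$, $c_k\ge0$ and
$\sum c_k<\infty$. A set is \emph{$\Gamma$-polar} if some
$\Gamma$-potential is infinite on it. A measure is
\emph{$\Gamma$-singular} if it is carried by a $\Gamma$-polar set.
\end{defn}

Countable unions of $\Gamma$-polar sets are $\Gamma$-polar. If $\nu$ is a
probability measure with $\widehat\nu=0$ on $\Gamma\cap\Z^d$, then
\begin{equation}\label{eq:rep}
\int U\,d\nu=\int U\,d\lambda<\infty
\end{equation}
for every $\Gamma$-potential $U$. So $\Gamma$-polar sets are null for
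every such $\nu$, including $\lambda$. We also note:
\begin{equation}\label{eq:BC}
\text{if }\inf_{u\in\PP(\Gamma)}\mu\{u<M\}=0\text{ for every }M,
\text{ then $\mu$ is $\Gamma$-singular.}
\end{equation}
Indeed, choose $u_k$ with $\mu\{u_k<2^k\}<2^{-k}$. Then
$\sum2^{-k}u_k=\infty$ $\mu$-a.e., by Borel--Cantelli.

\begin{lem}\label{lem:ann}
Let $\eta$ be a complex measure with $\int e_n\,d\eta=0$ for all
$n\in A\N^d$. Then $|\eta|$ vanishes on $\Gamma_A$-polar sets.
\end{lem}

\begin{proof}
The automorphism $x\mapsto A^Tx$ reduces us to $A=I$. By regularity it
suffices to consider a compact polar set $K$. Given $\varepsilon>0$,
compactness yields a partial sum $u$ of a potential with
$\widehat u(0)\le\varepsilon$ and $u\ge1/\varepsilon$ on $K$. Put
\[
h=\widehat u(0)+2\sum_{n\in\N^d}\widehat u(n)e_n,\qquad
f_\varepsilon=1-e^{-h}.
\]
Since $\operatorname{Re}h=u$, we have $|f_\varepsilon|\le2$, and
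$f_\varepsilon\to1$ on $K$ as $\varepsilon\to0$. The frequencies of
$e^{-h}$ lie in $\{0\}\cup\N^d$, so its mean in any one variable is
$e^{-\widehat u(0)}$. Hence $\int|f_\varepsilon|^2dx_j\le2\varepsilon$,
whatever the values of the other variables.

Fix $N$, and let $\Pi_j$ retain the frequencies with $0\le n_j<N$. These
commuting operators are bounded on $C(\T^d)$, and
$\|\Pi_jf_\varepsilon\|_\infty\le\sqrt{2N\varepsilon}$. So
$f_\varepsilon$ is uniformly within $C_N\sqrt\varepsilon$ of
$\prod_j(1-\Pi_j)f_\varepsilon$, whose frequencies have all coordinates
at least $N$. It follows that $\int pf_\varepsilon\,d\eta\to0$ for every
trigonometric polynomial $p$, and by density for every
$p\in L^1(|\eta|)$. The choice $p=1_K\,\overline{d\eta/d|\eta|}$ gives
$|\eta|(K)=0$.
\end{proof}

\begin{prop}\label{prop:eq}
A measure $\mu\in\MM(\T^d)$ is boundedly $A$-total if and only if it is
$\Gamma_A$-singular.
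\end{prop}

\begin{proof}
Again take $A=I$. Let $\mathscr B$ be the set of polynomials with
frequencies in $\N_0^d$ and supremum norm at most $1$.

Suppose that $\mu$ is $\Gamma_I$-singular, and that some $f$ with
$|f|\le1$ lies outside the $L^2(\mu)$-closure of $\mathscr B$. Then there
is $\varphi\in L^2(\mu)$ with
\[
\sup_{p\in\mathscr B}\Big|\int p\varphi\,d\mu\Big|
<\Big|\int f\varphi\,d\mu\Big|\le\|\varphi\mu\| .
\]
By Hahn--Banach there is a complex measure $\eta$ annihilating
$\mathscr B$, with $\|\varphi\mu+\eta\|<\|\varphi\mu\|$. This is
impossible, because $\eta\perp\mu$ by Lemma \ref{lem:ann}. Passing to
a.e.\ convergent subsequences, we get bounded totality.

Conversely, let $\mathbf1=(1,\dots,1)$, and choose $p_k\in\mathscr B$
with $q_k=e_{\mathbf1}p_k\to1$ $\mu$-a.e. The Fej\'er polynomial
$F_N(z)=1+2\sum_{l=1}^{N-1}(1-l/N)z^l$ has nonnegative real part on the
closed unit disc. Hence $\operatorname{Re}F_N(q_k)\in\PP(\Gamma_I)$, and
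this function tends to $N$ $\mu$-a.e. Now use \eqref{eq:BC}.
\end{proof}

\begin{rem}
The pieces $E_j$ constructed below are $\Gamma_{A_j}$-polar. A compact
subset of $\T^d$ that is null for all measures annihilating the polydisc
algebra is a peak-interpolation set \cite[Theorem 6.1.2]{Ru}. So, by
Lemma \ref{lem:ann}, every compact subset of $E_j$ is a
peak-interpolation set for the polydisc algebra in the coordinates
$A_j^Tx$. In this sense Theorem \ref{thm:main} also extends the
Rudin--Carleson theorem.
\end{rem}

\section{Square functions, cones, and infinite products}\label{sec:sq}

We now look for members of $\PP(\Gamma)$ that are large on a given
measure. They will be products with one factor for each scale.

\emph{Literature guide}: Absolute continuity under spectral conditions in
several variables goes back to Bochner \cite{Bo}; see \cite{HL} for
half-spaces, \cite{Br} for a microlocal version, and \cite{AW} for
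dimension bounds. Forelli \cite{Fo} gave a geometric sufficient condition
for a set to be null for the annihilators of the polydisc algebra. The
theorem of De Philippis and Rindler \cite{DR}, and its microlocal form
due to Banica and Burq \cite{BB}, restrict the singular part of a given
vector measure by a blow-up argument. A geometric precedent for splitting
a null \emph{set} according to directions is the planar theorem of
Alberti, Cs\"ornyei and Preiss \cite{ACP}, which concerns Lipschitz curves.

Two ideas below are borrowed. Detecting singularity by a sum of squared
relative increments is Kakutani's method \cite{Ka}; continuous,
non-directional versions appear in \cite{FKP,GN}. Riesz products with
restricted spectrum are a standard tool in the study of such measures;
see Doubtsov \cite{Do} for the sphere. Here the factors of the product
are computed from $\mu$, in such a way that their logarithms recover a
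directional square function.

\subsection{A directional square function}

Measures and functions on $\T^d$ are identified with periodic ones on
$\R^d$, and all convolutions are taken in $\R^d$. For a kernel $\psi$, put
$\psi_t(x)=t^{-d}\psi(x/t)$. Let $P_t(x)=c_d\,t\,(t^2+|x|^2)^{-(d+1)/2}$
be the Poisson kernel, so that $\widehat{P_t}(\xi)=e^{-2\pi t|\xi|}$. For
a nonzero positive measure $\mu$ on $\R^d$, finite or periodic, write
$\mu_t=P_t*\mu$. The formula for $P_t$ gives
\begin{equation}\label{eq:harnack}
\mu_s(y)\le\Big(1+\frac{|x-y|}{s}\Big)^{d+1}\mu_s(x),\qquad
\mu_s\le\max\Big\{\frac st,\Big(\frac ts\Big)^d\Big\}\,\mu_t .
\end{equation}

Fix $\beta\in C_c^\infty((\frac12,1))$ with $\beta\ge0$ and
$\int\beta(s)\,ds/s=1$. A \emph{cutoff} is a smooth real function $\chi$
on $\R^d\setminus\{0\}$ with $\chi(s\xi)=\chi(\xi)$ for all real $s\ne0$.
It determines a real, even Schwartz function $\psi$ by
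$\widehat\psi(\xi)=\chi(\xi)\beta(|\xi|)$.

\begin{defn}
For $\mu$ and $\chi$ as above, set
\begin{equation}\label{eq:theta}
r_t=\frac{\psi_t*\mu}{\mu_t},\qquad
\theta_t=\big(P_t*r_t^2\big)^{1/2},\qquad
S_\chi\mu(x)=\int_0^1\theta_t(x)^2\,\frac{dt}t .
\end{equation}
\end{defn}

Choose $B$ with $|\psi|\le BP_1$. Then $|r_t|\le B$ and $\theta_t\le B$.
For $\mu\in\MM(\T^d)$,
\begin{equation}\label{eq:energy}
\int_{\T^d}\theta_t^2\,d\mu=\int_{\T^d}r_t^2\,\mu_t\,d\lambda
=\int_{\T^d}\frac{(\psi_t*\mu)^2}{\mu_t}\,d\lambda .
\end{equation}

\begin{thm}\label{thm:test}
Let $0\ne\mu\in\MM(\T^d)$, let $A\in GL_d(\Z)$, and let $\chi$ be a cutoff.
\begin{enumerate}
\item If $\supp\chi\subset\Gamma_A$, then the restriction of $\mu$ to
\[
\Big\{x:\int_0^1\theta_t(x)^2\,\frac{dt}t=\infty\Big\}
\]
is boundedly $A$-total.
\item If $\chi=1$ on a neighborhood of
$\overline{\Gamma_A}\setminus\{0\}$, and $\mu$ is boundedly $A$-total, then
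\[
\int_0^1\theta_t(x)\,\frac{dt}t=\infty\quad\text{for $\mu$-a.e.\ }x.
\]
\end{enumerate}
\end{thm}

\subsection{Change of measure}

The divergence of $S_\chi\mu$ depends only on the measure class of $\mu$.

\begin{lem}\label{lem:local}
Let $\mu$ be finite or periodic, and let $0\ne\sigma\le\mu$ be a positive
measure with compact support in $\R^d$. There is $R\in L^1(\sigma)$ such that
\[
S_\chi\mu\le2S_\chi\sigma+R,\qquad S_\chi\sigma\le2S_\chi\mu+R .
\]
Consequently, if $\sigma\ll\mu$ are nonzero, and each is finite or
periodic, then the sets $\{S_\chi\sigma=\infty\}$ and
$\{S_\chi\mu=\infty\}$ agree up to a $\sigma$-null set.
\end{lem}

\begin{proof}
Since $\widehat\psi$ has compact support away from $0$, we can write
$\psi=\varphi*P_{1/2}$ with $\varphi$ a Schwartz function. Then
$|\varphi_t|\le CP_{t/2}$. In terms of the probability densities
\[
\pi^\mu_x(y)=P_{t/2}(x-y)\,\mu_{t/2}(y)/\mu_t(x)
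\]
we have $r_t^\mu(x)=\int(\varphi_t/P_{t/2})(x-y)\,\pi_x^\mu(y)\,dy$, and
likewise for $\sigma$. By Pinsker's inequality,
\[
\big(r_t^\mu(x)-r_t^\sigma(x)\big)^2\le C\|\pi^\sigma_x-\pi^\mu_x\|_1^2
\le C\int\pi_x^\sigma\log\frac{\pi_x^\sigma}{\pi_x^\mu}\,dy .
\]
Put $J(t)=\int_{\R^d}\sigma_t\log(\mu_t/\sigma_t)\,dx\ge0$. This is
finite, locally uniformly in $t>0$, because $\mu_t$ is bounded and
$\sigma_t\asymp(1+|x|)^{-d-1}$. Multiplying the last inequality by
$\sigma_t(x)$ and integrating, we get
\[
\int_{\R^d}(r_t^\mu-r_t^\sigma)^2\sigma_t\,dx\le C\big(J(t)-J(t/2)\big).
\]
By the triangle inequality,
$(\theta_t^\mu-\theta_t^\sigma)^2\le P_t*(r_t^\mu-r_t^\sigma)^2$. The
integral in $t$ telescopes, and so
\[
\int\!\!\int_0^1(\theta_t^\mu-\theta_t^\sigma)^2\,\frac{dt}t\,d\sigma
\le C\int_{1/2}^1J(t)\,\frac{dt}t<\infty .
\]
This proves the first assertion. For the second, compare both measures
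with the restriction of $\sigma\wedge\mu$ to a large ball. That
restriction has the same null sets as the restriction of $\sigma$.
\end{proof}

\subsection{Infinite products}

\begin{lem}\label{lem:product}
Let $\Gamma$ be a cone and $\chi$ a cutoff with $\supp\chi\subset\Gamma$.
There is $c>0$ such that, for all nonzero $\mu\in\MM(\T^d)$,
\[
\sup_{u\in\PP(\Gamma)}\int\log u\,d\mu\ \ge\ c\int S_\chi\mu\,d\mu .
\]
\end{lem}

\begin{proof}
Let $\Sigma=\supp\widehat\psi$. It is a compact subset of $\Gamma$ lying
in the unit ball. Put $G_t=\psi_t*r_t$. This is a real trigonometric
polynomial with frequencies in $t^{-1}\Sigma$. Since $\psi$ is even,
\eqref{eq:energy} and the Cauchy--Schwarz inequality give
\[
\int G_t\,d\mu=\int r_t\,(\psi_t*\mu)\,d\lambda=\int\theta_t^2\,d\mu,
\qquad |G_t|\le B\theta_t\le B^2 .
\]
Let $\varepsilon=1/(2B^2)$. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,
\begin{equation}\label{eq:gain}
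\int\log(1+\varepsilon G_t)\,d\mu
\ge(\varepsilon-\varepsilon^2B^2)\int\theta_t^2\,d\mu
=\frac\varepsilon2\int\theta_t^2\,d\mu .
\end{equation}
Choose $L>1$ with $1/(L-1)<\dist(\Sigma,\R^d\setminus\Gamma)$. For
$1/L<s\le1$, form
\[
u_{s,N}=\prod_{k=0}^{N-1}\big(1+\varepsilon G_{sL^{-k}}\big)>0 .
\]
Expand the product. In a term whose largest index is $k$, every frequency
has the form $s^{-1}L^k(\xi+\xi')$, with $\xi\in\Sigma$ and
$|\xi'|\le1/(L-1)$. It therefore lies in $\Gamma$, and in particular is
not $0$. Thus $u_{s,N}\in\PP(\Gamma)$. By \eqref{eq:gain},
\[
\int_{1/L}^1\int\log u_{s,N}\,d\mu\,\frac{ds}s
\ge\frac\varepsilon2\int_{L^{-N}}^1\int\theta_t^2\,d\mu\,\frac{dt}t .
\]
Letting $N\to\infty$ proves the lemma with $c=\varepsilon/(2\log L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}(i)]
Let $\mu'$ be the restriction of $\mu$ to $\{S_\chi\mu=\infty\}$. Let
$\mathscr C$ be the convex set of real $g\in L^1(\mu')$ such that
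$g\le u$ for some $u\in\PP(\Gamma_A)$. We claim that $\mathscr C$ is
dense in real $L^1(\mu')$.

If not, there is a nonzero $f\in L^\infty(\mu')$ with
$\sup_{g\in\mathscr C}\int fg\,d\mu'<\infty$. As $\mathscr C$ contains
all nonpositive functions, $f\ge0$. Put $\sigma=f\mu'$. By Lemma
\ref{lem:local}, $S_\chi\sigma=\infty$ $\sigma$-a.e. Since $u\ge\log u$,
Lemma \ref{lem:product} gives $\sup_u\int u\,d\sigma=\infty$, a
contradiction.

Approximating the constant $2M$ by members of $\mathscr C$, we see that
$\mu'$ satisfies the hypothesis of \eqref{eq:BC}. Proposition
\ref{prop:eq} completes the proof.
\end{proof}

\subsection{The converse}

Here a second infinite product is used to damp the measure.

\begin{proof}[Proof of Theorem \ref{thm:test}(ii)]
We shall construct $g\in L^1(\lambda)$ and a Borel function $0\le W\le1$,
positive wherever $\int_0^1\theta_t\,dt/t<\infty$, such that
\begin{equation}\label{eq:Wg}
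\widehat{W\mu}(n)=\widehat g(n),\qquad n\in\Gamma_A\cap\Z^d .
\end{equation}
Lemma \ref{lem:ann}, applied to $W\mu-g\lambda$, then shows that $W\mu$
vanishes on $\Gamma_A$-polar sets. Since $\mu$ is $\Gamma_A$-singular,
$W=0$ $\mu$-a.e., as required.

\emph{Frequency decomposition.} Define $\phi$ by
$\widehat\phi(\xi)=1-\int_0^1\beta(s|\xi|)\,ds/s$. Then $\widehat\phi=1$
for $|\xi|\le\frac12$, and $\widehat\phi=0$ for $|\xi|\ge1$. Put
$T_k=\phi_{2^{-k}}*\mu$, so that $T_0$ is constant. For $k\ge1$ let
$I_k=[2^{-k},2^{1-k}]$, and write
\[
T_k-T_{k-1}=X_k+Y_k,\qquad X_k=\int_{I_k}\psi_t*\mu\,\frac{dt}t .
\]
The frequencies of $Y_k$ lie in $2^kZ$, where
$Z=\{\xi\in\supp(1-\chi):|\xi|\ge\frac14\}$. Fix $0<\delta<\frac14$ with
$\delta<\dist(Z,\Gamma_A)$. With $\rho_k=\int_{I_k}|r_t|\,dt/t\le B$,
\eqref{eq:harnack} gives $|X_k|\le C\rho_k\,\mu_{2^{-k}}$.

\emph{The weights.} Convolve $(1+|x|)^{-d-3/4}$ with a nonzero,
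nonnegative Schwartz function whose Fourier transform is supported in
$|\xi|\le\delta/2$. The result $\Phi$ satisfies
$\Phi\asymp(1+|x|)^{-d-3/4}$ and $|\nabla\Phi|\le C\Phi$. For a small
$\varepsilon>0$, put
\[
b_k=\varepsilon\,\Phi_{2^{-k}}*\rho_k,\qquad
W_k=\prod_{l=1}^k(1-b_l),\qquad W_0=1 .
\]
We have $0\le b_k\le C\varepsilon\le\frac12$ and
$|\nabla b_k|\le C\varepsilon2^k$. So $W_k$ decreases to a limit $W$.
Since $\Phi^2/P_1$ is integrable, Cauchy--Schwarz gives
$b_k\le C\int_{I_k}\theta_t\,dt/t$. Hence $W$ is positive where claimed.
Moreover,
\begin{align*}
|\log W_k(x)-\log W_k(y)|&\le C\varepsilon\sum_{l\le k}\min\{1,2^l|x-y|\}\\
&\le C\varepsilon\big(1+\log(1+2^k|x-y|)\big).
\end{align*}
Fix $\varepsilon$ so small that the first of the following bounds holds;
the second follows from the size of $\Phi$:
\begin{equation}\label{eq:moderate}
\begin{aligned}
W_{k-1}(y)&\le C(1+2^k|x-y|)^{1/4}\,W_{k-1}(x),\\
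b_k(y)&\le C(1+2^k|x-y|)^{d+1}\,b_k(x).
\end{aligned}
\end{equation}

\emph{Summation by parts.} We have
\begin{equation}\label{eq:parts}
W_NT_N=T_0+\sum_{k=1}^NW_kY_k
+\sum_{k=1}^N\big(W_kX_k-W_{k-1}b_kT_{k-1}\big).
\end{equation}
By \eqref{eq:moderate}, the inequality $(1+|x|)^{1/4}P_1\le C\Phi$, and
the rapid decay of $\phi$,
\begin{align*}
\|W_kX_k\|_{L^1(\lambda)}
&\le C\int P_{2^{-k}}*(W_{k-1}\rho_k)\,d\mu\le C\int W_{k-1}b_k\,d\mu,\\
\|W_{k-1}b_kT_{k-1}\|_{L^1(\lambda)}
&\le\int|\phi_{2^{1-k}}|*(W_{k-1}b_k)\,d\mu\le C\int W_{k-1}b_k\,d\mu .
\end{align*}
Since $\sum_kW_{k-1}b_k\le1$, the last sum in \eqref{eq:parts} converges
in $L^1(\lambda)$ to a function $g$.

The frequencies of $W_k$ satisfy $|n|\le\delta2^k$. So $W_kY_k$ has no
frequencies in $\Gamma_A$. For the same reason
$\widehat{W_NT_N}(n)=\widehat{W_N\mu}(n)$ as soon as
$|n|+\delta2^N\le2^{N-1}$. Letting $N\to\infty$ in \eqref{eq:parts} gives
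\eqref{eq:Wg}.
\end{proof}

\section{Entropy and the splitting of null sets}\label{sec:split}

When all directions are taken together, the square functions control
entropy. For a probability measure $\mu$ on $\T^d$, put
$H(\mu)=\int w\log w\,d\lambda$ if $\mu=w\lambda$, and $H(\mu)=\infty$ if
$\mu$ is not absolutely continuous.

\begin{lem}\label{lem:entropy}
Let $\chi_1,\dots,\chi_m$ be cutoffs with $\sum\chi_j=1$. There is $C$
such that, for every probability measure $\mu$ on $\T^d$,
\[
H(\mu)\le C\sum_{j=1}^m\int S_{\chi_j}\mu\,d\mu .
\]
\end{lem}

\begin{proof}
Since $S_1\mu\le m\sum_jS_{\chi_j}\mu$, we may work with the single
cutoff $\chi=1$. The function $v(x,t)=\mu_t(x)$ is positive and harmonic,
so $\Delta(v\log v)=|\nabla v|^2/v$. Thus
$h(t)=\int\mu_t\log\mu_t\,d\lambda$ satisfies
$h''(t)=\int|\nabla v|^2v^{-1}d\lambda$. Both $h$ and $h'$ decay
exponentially at infinity, so
$h(\varepsilon)=\int_\varepsilon^\infty(t-\varepsilon)h''(t)\,dt$. Entropy
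is weakly lower semicontinuous, and therefore
\begin{equation}\label{eq:green}
H(\mu)\le\int_0^\infty
\Big\|\frac{t\,|\nabla v(\cdot,t)|}{\sqrt{\mu_t}}\Big\|_{L^2(\lambda)}^2\frac{dt}t .
\end{equation}

Each component of $t\nabla v$ equals
$\sum_{n\ne0}\kappa(tn)\widehat\mu(n)e_n$, where $\kappa(\xi)$ is
$2\pi i\xi_je^{-2\pi|\xi|}$ or $-2\pi|\xi|e^{-2\pi|\xi|}$. Choose
$\tilde\beta\in C_c^\infty((\frac14,2))$ equal to $1$ on $\supp\beta$, and
define $K^a$ by $\widehat{K^a}(\xi)=\kappa(a\xi)\tilde\beta(|\xi|)$. Since
$\int_0^1\beta(s|n|)\,ds/s=1$ for $n\ne0$, this component equals
\[
\int_0^1(K^{t/s})_s*(\psi_s*\mu)\,\frac{ds}s .
\]
Every derivative of $\widehat{K^a}$ is $O(ae^{-a})$, uniformly in $a>0$.
Hence $|K^a(x)|\le Cae^{-a}(1+|x|)^{-2d-2}$. Put
$g_s=|\psi_s*\mu|/\sqrt{\mu_s}$. Using both inequalities in
\eqref{eq:harnack}, we get
\[
\frac{t|\nabla v|}{\sqrt{\mu_t}}\le C\int_0^1\omega(t/s)\,P_s*g_s\,\frac{ds}s,
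\qquad\omega(a)=ae^{-a}\max\{a^{-1/2},a^{d/2}\}.
\]
Here $\int_0^\infty\omega(a)\,da/a<\infty$. By the inequalities of
Minkowski and Young, the right side of \eqref{eq:green} is at most
$C\int_0^1\|g_s\|_2^2\,ds/s$. By \eqref{eq:energy}, this is
$C\int S_1\mu\,d\mu$.
\end{proof}

\begin{thm}\label{thm:power}
Let $\Gamma_1,\dots,\Gamma_m$ be cones covering $\R^d\setminus\{0\}$.
There are $C$ and $0<\alpha<1$ with the following property. If
$E\subset\T^d$ is a Borel set with $\lambda(E)<\delta<1$, then there are
$\Gamma_j$-potentials $U_j$ such that
\[
\sum_{j=1}^mU_j\ge1\ \text{ at every point of }E,\qquad
\sum_{j=1}^m\int U_j\,d\lambda\le C\delta^\alpha .
\]
\end{thm}

\begin{proof}
A partition of unity on projective space gives cutoffs with
$\sum\chi_j=1$ and $\supp\chi_j\subset\Gamma_j$. Let $\mathscr U$ be the
convex hull of $\bigcup_j\PP(\Gamma_j)$.

First let $K$ be a nonempty compact set with $\lambda(K)\le\delta$. By
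Jensen's inequality, $H(\mu)\ge\log(1/\delta)$ for every probability
measure $\mu$ on $K$. Lemmas \ref{lem:entropy} and \ref{lem:product} then
give $u\in\mathscr U$ with $\int\log u\,d\mu>\alpha\log(1/\delta)$, where
$\alpha\in(0,1)$ depends only on the cones. So
\begin{equation}\label{eq:each}
\sup_{u\in\mathscr U}\int u\,d\mu>\delta^{-\alpha}
\quad\text{for every probability measure $\mu$ on $K$.}
\end{equation}
It follows that a single $u\in\mathscr U$ satisfies $u>\delta^{-\alpha}$
on all of $K$. Otherwise we could separate $\mathscr U|_K$ from the open
convex set $\{g\in C_\R(K):g>\delta^{-\alpha}\}$. The separating
functional would be a positive measure, contradicting \eqref{eq:each}
after normalization. The function $\delta^\alpha u$ proves the assertion
for $K$, with $C=1$.

Now cover $E$ by a sequence of closed cubes of total volume less than
$\delta$. Group consecutive cubes into finite unions $K_0,K_1,\dots$ with
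$\lambda(K_i)\le2^{-i}\delta$. Adding the functions obtained for the sets
$K_i$ gives the theorem, with $C=1/(1-2^{-\alpha})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i)$\Rightarrow$(ii). Apply Theorem \ref{thm:power} with $\delta=2^{-k}$,
$k\ge1$, and sum over $k$. We get $\Gamma_{A_j}$-potentials $U_j$ with
$\sum_jU_j=\infty$ on $E$. Let $E_j$ be the set of $x\in E$ for which $j$
is the first index with $U_j(x)=\infty$, and use Proposition \ref{prop:eq}.

(ii)$\Rightarrow$(iii). If $\mu$ is singular, split a null set carrying
it. Conversely, a boundedly $A_j$-total measure is carried by a polar
set, and polar sets are Lebesgue null.

(iii)$\Rightarrow$(i). The complement of $\bigcup\Gamma_{A_j}$ in $\R^d$
is a finite union of closed rational polyhedral cones. If it is not
$\{0\}$, it contains a nonzero $n\in\Z^d$. Let $\nu$ be the Haar
probability measure of the subgroup $\{e_n=1\}$. Then $\nu$ is singular,
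and $\widehat\nu$ is supported on $\Z n$, which misses every
$\Gamma_{A_j}$. By \eqref{eq:rep}, no nonzero measure $\mu_j\le\nu$ is
$\Gamma_{A_j}$-singular. So (iii) fails.

Finally, Example \ref{ex:bases} gives $m=d$. If $m<d$, choose for each
$j$ a linear form that has no zero on $\Gamma_{A_j}$. These forms have a
common zero $\xi\ne0$, so (i) fails.
\end{proof}

\begin{cor}\label{cor:Lp}
Let the cones $\Gamma_1,\dots,\Gamma_m$ cover $\R^d\setminus\{0\}$. There
are $p>1$ and $C$ such that the following holds. If $\nu_j$ are
probability measures on $\T^d$ with $\widehat{\nu_j}=0$ on
$\Gamma_j\cap\Z^d$, and $0\le\sigma\le\nu_j$ for all $j$, then
$\sigma=w\lambda$ with $\|w\|_p\le C$.
\end{cor}

\begin{proof}
Theorem \ref{thm:power} and \eqref{eq:rep} give
$\sigma(E)\le C\lambda(E)^\alpha$ for all Borel sets $E$. So
$\sigma=w\lambda$, and $\lambda\{w>s\}\le Cs^{-1/(1-\alpha)}$. Take
$1<p<1/(1-\alpha)$.
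\end{proof}

\begin{rem}
The absolute continuity in Corollary \ref{cor:Lp} is a statement of the
type proved in \cite{DR,BB}, and we claim no novelty for that part. For
related higher integrability results under differential constraints, see
\cite{ADHRS}.
\end{rem}

The next corollary is the pointwise form of Lemma \ref{lem:entropy}. For
a compactly supported finite measure $\mu$ on $\R^d$, write $\tilde\mu$
for its image on $\T^d$, that is, its periodization. As $\mu\le\tilde\mu$,
Lemma \ref{lem:local} gives
\begin{equation}\label{eq:period}
S_\chi\mu(x)=\infty\iff S_\chi\tilde\mu(x)=\infty
\qquad\text{for $\mu$-a.e.\ }x.
\end{equation}
Also, if $\tau(x)=\rho Ox+b$ with $\rho>0$ and $O$ orthogonal, a change
of variables in \eqref{eq:theta} gives, for every $x$,
\begin{equation}\label{eq:covar}
S_\chi(\mu\circ\tau^{-1})(\tau x)=\infty\iff S_{\chi\circ O}\,\mu(x)=\infty .
\end{equation}
The dilation only changes the upper limit of the integral in $t$, and
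$\theta_t$ is bounded.

\begin{cor}\label{cor:point}
Let $\mu\ne0$ be a finite positive measure on $\R^d$ with compact
support, and let $\chi_1,\dots,\chi_m$ be cutoffs with $\sum\chi_j=1$.
Then the restriction of $\mu$ to $\{\sum_jS_{\chi_j}\mu<\infty\}$ is
absolutely continuous.
\end{cor}

\begin{proof}
By \eqref{eq:period} it suffices to prove this for $\tilde\mu$. Let
$\sigma$ be the restriction of $\tilde\mu$ to
$\{\sum_jS_{\chi_j}\tilde\mu\le M\}$, and suppose $\sigma\neq0$. Compare
both $\sigma$ and $\tilde\mu$ with $\sigma|_{[0,1)^d}$ in Lemma
\ref{lem:local}. This gives $\int_{\T^d}S_{\chi_j}\sigma\,d\sigma<\infty$
for all $j$. By Lemma \ref{lem:entropy}, the normalization of $\sigma$
has finite entropy, so $\sigma\ll\lambda$. Let $M\to\infty$.
\end{proof}

In generic orthonormal coordinates, changes of sign can take the place of
the changes of basis in Theorem \ref{thm:main}.

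\begin{cor}\label{cor:generic}
Let $d\ge2$, and let $\mu$ be a finite positive singular measure on $\R^d$
with compact support. For Haar-almost every $O\in O(d)$, the image of
$\mu\circ O^{-1}$ on $\T^d$ is a sum of $2^{d-1}$ measures $\mu_A$, one
for each $A=\operatorname{diag}(1,\pm1,\dots,\pm1)$, with $\mu_A$
boundedly $A$-total.
\end{cor}

\begin{proof}
For each $k$, choose a finite partition of unity $\mathscr X_k$ by
cutoffs, each supported within angle $1/k$ of a line. By Corollary
\ref{cor:point}, for $\mu$-a.e.\ $x$ and every $k$, there is
$\chi\in\mathscr X_k$ with $S_\chi\mu(x)=\infty$. Outside a set of $O$ of
Haar measure at most $C/k$, the set $O\supp\chi=\supp(\chi\circ O^{-1})$
lies in one of the cones $\Gamma_A$. By Fubini, for almost every $O$,
$\mu$-a.e.\ $x$ has a cutoff $\chi\in\bigcup_k\mathscr X_k$ with both
properties. Now apply \eqref{eq:covar}, \eqref{eq:period} and Theorem
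\ref{thm:test}(i), and recall that countable unions of $\Gamma_A$-polar
sets are $\Gamma_A$-polar.
\end{proof}

\section{Iterated function systems (IFS) with overlaps}\label{sec:ifs}

Let $\tau_b(x)=\rho_bO_bx+a_b$, with $b$ in a finite alphabet, be
similarities of $\R^d$. Here $0<\rho_b<1$ and $O_b$ is orthogonal. Given
weights $p_b>0$ with $\sum p_b=1$, the IFS measure is the unique
compactly supported probability measure satisfying
\[
\mu=\sum_bp_b\,\mu\circ\tau_b^{-1}.
\]
For a word $w=b_1\cdots b_n$, put
$\tau_w=\tau_{b_1}\circ\dots\circ\tau_{b_n}$ and
$O_w=O_{b_1}\cdots O_{b_n}$. Let $\omega$ be an infinite word whose
letters are independent with law $(p_b)$, and let $\omega|_n$ be its
first $n$ letters. Then $X=\lim_n\tau_{\omega|_n}(0)$ has law $\mu$.
Conditioned on $\omega|_n=w$, it has law $\mu\circ\tau_w^{-1}\ll\mu$. Let
$\mathbb G$ be the closed group generated by the matrices $O_b$.

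\begin{thm}\label{thm:ifs}
Suppose that for every $\xi\ne0$ there is $O\in\mathbb G$ with
$O\xi\in\Gamma_I$. Then either $\mu$ is absolutely continuous, or its
image $\tilde\mu$ on $\T^d$ is boundedly total. In particular, if $\mu$
is singular and carried by $[0,1)^d$, then $\{e_n\}_{n\in\N_0^d}$ is
total in $L^2(\mu)$.
\end{thm}

\begin{proof}
Suppose that $\mu$ is not absolutely continuous, and write
$D(\chi)=\{S_\chi\mu=\infty\}$.

\emph{One divergent direction.} The cones $O^{-1}\Gamma_I$,
$O\in\mathbb G$, cover $\R^d\setminus\{0\}$. Choose a finite partition of
unity by cutoffs subordinate to this cover. By Corollary \ref{cor:point},
one of these cutoffs, $\chi_0$, has $\delta:=\mu(D(\chi_0))>0$. The set
\[
V=\{O\in\mathbb G:O\supp\chi_0\subset\Gamma_I\}
\]
is nonempty and open in $\mathbb G$. Put
\[
D=\bigcup_{w:\ O_w\in V}D(\chi_0\circ O_w^{-1}).
\]
The countably many cutoffs in this union are supported in $\Gamma_I$. By
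\eqref{eq:period}, Theorem \ref{thm:test}(i) and Proposition
\ref{prop:eq}, it is enough to prove that $\mu(D)=1$.

\emph{Recurrence.} A closed subsemigroup of a compact group is a group,
so the matrices $O_w$ are dense in $\mathbb G$. Hence finitely many of
the open sets $VO_w^{-1}$ cover $\mathbb G$. From any position, the
random walk $O_{\omega|_n}$ therefore enters $V$ within a bounded number
of steps, with probability bounded below. So almost surely it visits $V$
infinitely often.

\emph{The zero--one law.} If $O_w\in V$, then Lemma \ref{lem:local},
applied to $\mu\circ\tau_w^{-1}\ll\mu$, and \eqref{eq:covar} give
\[
\mathbb P\big(X\in D\mid\omega|_n=w\big)
\ge\mu\big(\tau_w^{-1}D(\chi_0\circ O_w^{-1})\big)=\mu(D(\chi_0))=\delta .
\]
By L\'evy's zero--one law, $\mathbb P(X\in D\mid\omega|_n)\to1_D(X)$
almost surely. The limit is at least $\delta$ by recurrence, so it equals
$1$.
\end{proof}

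\begin{rem}
For $d=2$ the hypothesis holds if some $O_b$ is a rotation by an angle
outside $\frac\pi2\Z$. The orbit of a line then has angular gaps at most
$\pi/3$. This includes the complex Bernoulli convolutions, the laws of
$\sum\pm z^n$ with $|z|<1$ and $z^2\notin\R$. If such a measure has
Hausdorff dimension greater than $1$, its first marginal is absolutely
continuous after almost every rotation, by Marstrand's projection
theorem. So Theorem \ref{thm:ifs} applies to measures that are not slice
singular. Some hypothesis on $\mathbb G$ is needed: for the product of
Lebesgue measure and a Cantor measure, totality fails
\cite[Example 6.1]{JST}.
\end{rem}

\section{Curves and lacunary series}\label{sec:curves}

We finish by showing that the two exponents in Theorem \ref{thm:test} are
sharp. Throughout, $N_k=2^{k^2}$.

\begin{example}[The exponent $2$ cannot be lowered]
Let $0<q<2$, let $\chi\ne0$ be a cutoff, and pick a nonzero $n\in\Z^d$
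with $\chi(n)\ne0$. For a real sequence
$(c_k)\in\ell^2\setminus\ell^q$, put
\[
g(x)=\sum_kc_k\cos(2\pi N_k\,n\cdot x),\qquad\mu^\pm=(1+g^\pm)\lambda,
\]
where $g^\pm$ are the positive and negative parts of $g$. On an interval
of $t$ of fixed logarithmic length we have $\beta(tN_k|n|)\ge c$, and there
\[
\psi_t*\mu^+-\psi_t*\mu^-=c_k\,\chi(n)\,\beta(tN_k|n|)\cos(2\pi N_k\,n\cdot x).
\]
For a.e.\ $x$, the maximal theorem and \eqref{eq:harnack} bound
$\mu_t^\pm$ on the ball $B(x,t)$, uniformly in $t$. Hence
$\theta_t^+(x)+\theta_t^-(x)\ge c(x)|c_k|$ on the $k$th interval, with
$c(x)>0$. So one of the measures $\mu^\pm$ has
$\int_0^1\theta_t^q\,dt/t=\infty$ on a set of positive measure. Being
absolutely continuous, it has no nonzero boundedly total part.
\end{example}

The second example is a small perturbation of the diagonal in $\T^2$. By
\eqref{eq:rep}, no nonzero part of length measure on the diagonal is
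boundedly total. For $a>0$, put
\[
f=\sum_{k\ge1}f_k,\qquad f_k(x)=\frac{a_k}{N_k}\cos2\pi N_kx,\qquad
a_k=\frac ak,\qquad F_k=\sum_{l<k}f_l .
\]
Then $f'\in L^2$, so the curve $x\mapsto(x,x+f(x))$ is rectifiable. Let
$\mu$ be the image of Lebesgue measure on $\T$ under this map.

\begin{prop}[The exponent $1$ cannot be raised]\label{prop:curve}
Let $\chi$ be a cutoff on $\R^2\setminus\{0\}$ that equals $1$ near
$\overline{\Gamma_I}\setminus\{0\}$ and vanishes near $(1,-1)$. If $a$ is
small enough, then $\mu$ is boundedly total, and yet
$\int_0^1\theta_t^q\,dt/t<\infty$ for all $q>1$ on a set of positive
$\mu$-measure.
\end{prop}

\begin{proof}
\emph{Bounded totality.} For large $k$ put $M_k=\lfloor N_k/\log k\rfloor$,
and
\[
Z_k=e^{2\pi iM_k(x_2-x_1-F_k(x_1))},\qquad
G_k=\operatorname{Im}\big(e^{2\pi iN_kx_1}(Z_k^2-Z_k)\big).
\]
On the strip $|\operatorname{Im}z|\le1/N_{k-1}$ we have
$|\operatorname{Im}F_k(z)|\le Ca(\log k)/N_{k-1}$. For small $a$ and
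$j=1,2$, the $m$th Fourier coefficient of $e^{-2\pi ijM_kF_k}$ is
therefore at most $\exp((N_k-2\pi|m|)/N_{k-1})$ in modulus. Discarding
the terms with $|m|>N_k/2$ changes $G_k$ uniformly by $O(k^{-2})$. It
leaves a real trigonometric polynomial $\tilde G_k$ with frequencies
\[
\pm(N_k-jM_k+m,\ jM_k)\in\pm[M_k,2N_k]^2 .
\]
If $k_0$ is large, then $|\tilde G_k|\le3$ and $M_k>\sum_{l<k}2N_l$ for
$k\ge k_0$. Consequently
\[
u_n=\prod_{k=k_0}^n\big(1+\tilde G_k/6\big)\in\PP(\Gamma_I).
\]

On the curve, $Z_k=e^{i\zeta_k}$, where
\[
\zeta_k=c_k\cos2\pi N_kx_1+O(4^{-k}),\qquad
c_k=\frac{2\pi a_kM_k}{N_k}\asymp\frac1{k\log k}.
\]
So $\tilde G_k=c_k\cos^22\pi N_kx_1+O(k^{-2})$ there, and
\[
\log u_n=\frac1{12}\sum_{k=k_0}^nc_k
+\frac1{12}\sum_{k=k_0}^nc_k\cos4\pi N_kx_1+O(1).
\]
The first sum diverges, and the second converges in $L^2(\mu)$. Thus
$u_n\to\infty$ in $\mu$-measure. By \eqref{eq:BC} and Proposition
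\ref{prop:eq}, $\mu$ is boundedly total.

\emph{The size of $\theta_t$.} Since $\chi$ vanishes near $(1,-1)$, there
is $0<s_0<1$ such that $\psi_t$ integrates to zero over every line with
slope in $[1-s_0,1+s_0]$. Put
\[
\gamma(t)=\sum_la_l\min\{N_lt,(N_lt)^{-1}\}.
\]
The minima have bounded sum. So $\gamma$ is bounded, and H\"older's
inequality gives $\int_0^1\gamma^q\,dt/t\le C\sum a_l^q<\infty$ for $q>1$.
For small $t$, define $k=k(t)$ by $N_k\le1/t<N_{k+1}$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
|f(x)-F_{k+1}(x_0)-F_{k+1}'(x_0)(x-x_0)|
\le Ct\gamma(t)\Big(1+\frac{|x-x_0|}t\Big)^2 .
\end{equation}

Let $z=(x_0,y)$ with $|F'_{k+1}(x_0)|\le s_0$. In $\R^2$, the measure
$\mu$ is the sum over $j\in\Z$ of the images of $dx$ under
$p(x)=(x,x+f(x)+j)$. Let $p_0(x)$ be the corresponding point on the line
obtained by replacing $f$ with the affine function in \eqref{eq:taylor}.
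Then $\int\psi_t(z-p_0(x))\,dx=0$. For $w$ on the vertical segment from
$p_0(x)$ to $p(x)$, we have $|x-x_0|\le|z-w|$, and hence
\[
1+|z-p(x)|/t\le C\big(1+|z-w|/t\big)^2 .
\]
Since $|\nabla\psi_t(z-w)|\le Ct^{-3}(1+|z-w|/t)^{-8}$, the mean value
theorem and \eqref{eq:taylor} give
\[
|\psi_t(z-p(x))-\psi_t(z-p_0(x))|\le C\gamma(t)\,P_t(z-p(x)).
\]
Integrating in $x$ and summing in $j$, we obtain $|r_t(z)|\le C\gamma(t)$.

Lacunary $L^2$ series converge a.e., so $F_k'\to f'$ a.e. Also
$\|f'\|_2\le Ca$. Thus, for small $a$, there is a set of $x$ of positive
measure on which $F_k'(x)$ tends to a limit of modulus less than $s_0/2$.
Fix such an $x$. If $|x_0-x|\le1/N_{k-1}$, then
\[
|F_{k+1}'(x_0)-F_{k+1}'(x)|\le C\sum_{l\le k}a_l\min\{1,N_l/N_{k-1}\},
\]
and the right side tends to $0$ as $k\to\infty$. So for small $t$ we have
$|r_t|\le C\gamma(t)$ on the strip $|x_0-x|\le1/N_{k-1}$. The kernel
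$P_t$ centered at $(x,x+f(x))$ has mass at most $CtN_{k-1}$ outside this
strip. Therefore
\[
\theta_t\big(x,x+f(x)\big)\le C\gamma(t)+C\big(tN_{k(t)-1}\big)^{1/2}.
\]
The last term is bounded, and its integral against $dt/t$ is at most
$C\sum_k(N_{k-1}/N_k)^{1/2}<\infty$. This proves the proposition.
\end{proof}

Between the two exponents, then, the integrability class of
$t\mapsto\theta_t(x)$ does not settle the matter.

\begin{question}
Is there a local quantity, finer than $\theta_t(x)$, whose divergence
$\mu$-a.e.\ is equivalent to bounded totality for a single basis?
\end{question}

\begin{thebibliography}{ADHRS}

\bibitem[ACP]{ACP} G. Alberti, M. Cs\"ornyei, and D. Preiss,
\emph{Structure of null sets in the plane and applications}, European
Congress of Mathematics, Eur. Math. Soc., Z\"urich, 2005, 3--22.

\bibitem[ADHRS]{ADHRS} A. Arroyo-Rabasa, G. De Philippis, J. Hirsch,
F. Rindler, and A. Skorobogatova, \emph{Higher integrability for measures
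satisfying a PDE constraint}, arXiv:2106.03077.

\bibitem[AW]{AW} R. Ayoush and M. Wojciechowski, \emph{Microlocal approach
to the Hausdorff dimension of measures}, arXiv:2004.01626.

\bibitem[BB]{BB} V. Banica and N. Burq, \emph{Microlocal analysis of
singular measures}, arXiv:2104.09931.

\bibitem[BHJW]{BHJW} C. Berner, J. E. Herr, P. E. T. Jorgensen, and
E. S. Weber, \emph{Fourier series for singular measures in higher
dimensions}, arXiv:2402.15950.

\bibitem[Bo]{Bo} S. Bochner, \emph{Boundary values of analytic functions
in several variables and of almost periodic functions}, Ann. of Math.
\textbf{45} (1944), 708--722.

\bibitem[Br]{Br} R. G. M. Brummelhuis, \emph{A microlocal F. and M. Riesz
theorem with applications}, Rev. Mat. Iberoamericana \textbf{5} (1989),
21--36.

\bibitem[DR]{DR} G. De Philippis and F. Rindler, \emph{On the structure of
$\mathscr A$-free measures and applications}, Ann. of Math. \textbf{184}
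(2016), 1017--1039.

\bibitem[Do]{Do} E. Doubtsov, \emph{Henkin measures, Riesz products and
singular sets}, Ann. Inst. Fourier \textbf{48} (1998), 699--728.

\bibitem[FKP]{FKP} R. Fefferman, C. Kenig, and J. Pipher, \emph{The theory
of weights and the Dirichlet problem for elliptic equations}, Ann. of
Math. \textbf{134} (1991), 65--124.

\bibitem[Fo]{Fo} F. Forelli, \emph{Measures orthogonal to polydisc
algebras}, J. Math. Mech. \textbf{17} (1968), 1073--1086.

\bibitem[GN]{GN} M. J. Gonz\'alez and A. Nicolau, \emph{Multiplicative
square functions}, Rev. Mat. Iberoamericana \textbf{20} (2004), 673--736.

\bibitem[HL]{HL} H. Helson and D. Lowdenslager, \emph{Prediction theory
and Fourier series in several variables}, Acta Math. \textbf{99} (1958),
165--202.

\bibitem[HJW]{HJW} J. E. Herr, P. E. T. Jorgensen, and E. S. Weber,
\emph{Fourier series for fractals in two dimensions}, in: From Classical
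Analysis to Analysis on Fractals, Birkh\"auser, 2023.

\bibitem[HW]{HW} J. E. Herr and E. S. Weber, \emph{Fourier series for
singular measures}, Axioms \textbf{6} (2017), no.~2, 7.

\bibitem[JST]{JST} P. Jorgensen, M.-S. Song, and F. Tian, \emph{A Kaczmarz
algorithm for sequences of projections, infinite products, and
applications to frames in IFS $L^2$ spaces}, arXiv:1904.04414.

\bibitem[Ka]{Ka} S. Kakutani, \emph{On equivalence of infinite product
measures}, Ann. of Math. \textbf{49} (1948), 214--224.

\bibitem[Ru]{Ru} W. Rudin, \emph{Function theory in polydiscs},
W. A. Benjamin, New York, 1969.

\end{thebibliography}

\end{document}
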